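# Beyond Katyusha in Vertical Federated Learning: Spectral and Condition-Free Communication Bounds for All Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, workers hold different features of the same $s$ samples, and one evaluation of the model on the training set costs each worker $s$ transmitted numbers. For linear models, Stanko, Karimullin, Beznosikov and Gasnikov reach accuracy $\varepsilon$ with $O((s+\sqrt{s\bar L/\mu})\log\frac1\varepsilon)$ numbers, which is the optimal finite-sum rate of Katyusha. We show that communication can be polynomially smaller. For arbitrary smooth convex losses,

$$\tilde O\Big(\Big(s+\sum_k\min\big\{k,\sqrt{\lambda_k/\mu}\big\}\Big)\log\tfrac1\varepsilon\Big)$$

numbers per worker suffice, where $\lambda_1\ge\lambda_2\ge\dots$ is the spectrum of the data. With $d$ features this is at most $\tilde O((s+d^2)\log\frac1\varepsilon)$, and the condition number enters only through logarithms. Hence for $s\ge d^2$, logistic regression, support vector machines and quantile regression can be trained to high accuracy for the communication of polylogarithmically many forward passes. In this range the bound for smooth losses is optimal, up to logarithms, among all protocols. The method pulls each iterate toward all previous ones. This limits the movement of the predictions on every time scale, so they can be tracked by small shared sketches.

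## 1 Introduction

Organizations often hold different attributes of the same individuals. To train a joint linear model, they must repeatedly add up their partial predictions, and this traffic is the main cost of training. Stanko et al. [1] reduce it by exchanging the predictions of a few random samples per step and applying loopless Katyusha [2, 3]. They also compress the partial predictions themselves. Since the workers' contributions can cancel, this raises the effective smoothness constant to the order of $L^3/\mu^2$.

Their work leaves open whether the finite-sum rate is the true price of vertical training. We show that it is not. Our method uses only the following kind of communication, which is unaffected by cancellation.

**Definition 1.** Let $A=[A^{(1)},\dots,A^{(n)}]\in\mathbb R^{s\times d}$, where worker $i$ holds the columns $A^{(i)}$. A *measurement* is a number
$$\langle H,AA^\top\rangle=\sum_i\langle H,A^{(i)}A^{(i)\top}\rangle$$
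for a public matrix $H$. It costs one AllReduce of one scalar. A *linear protocol* uses shared randomness, learns about $A$ only through adaptively chosen measurements, and outputs $A^\top\alpha$ for a public $\alpha$.

Each worker can form its own block of a vector $A^\top\alpha$ locally. The inner product of two such vectors is one measurement.

**Table 1.** Numbers sent per worker, with logarithms omitted. Here $L=\lambda_1$, $\bar L=\sum_k\lambda_k$, and $A_j$ is the $j$-th row of $A$.

| Method | Communication |
|---|---|
| Accelerated gradient descent | $s\sqrt{L/\mu}$ |
| Sending all the data | $sd$ |
| DVPL-Katyusha [1] | $s+\sqrt{s\bar L/\mu}$ |
| Accelerated dual coordinate descent [4], with an explicit ridge term | $s+\sum_j\Vert A_j\Vert/\sqrt\mu$ |
| **Theorem 1** | $s+\sum_k\min\{k,\sqrt{\lambda_k/\mu}\}$ |

We have $\sum_k\sqrt{\lambda_k}\le\sum_j\|A_j\|\le\sqrt{s\bar L}$, so the last row is never worse than the others. It can be much better. For $s=d^2$ and $\lambda_1=\dots=\lambda_d=d^3\mu$, it is $O(s)$. On such data with rows of equal norm, every other row is $\Omega(s^{3/2})$.

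### 1.1 Related works

**Split features.** Beznosikov et al. [5] treat compression in the vertical regime through a saddle-point reformulation. Chen, Luo and Zhang [6] prove lower bounds on rounds for a restricted class of methods. Sketching solves $\ell_p$ regression on arbitrarily partitioned data at a cost polynomial in $1/\varepsilon$ [7]. High-accuracy bit bounds are studied in [8] for data split by rows, where a worker can evaluate its own samples for free.

**Spectral bounds.** The closest result is CORE [9]. It compresses with shared Gaussian projections and states a cost of $\tilde O(\sum_k\sqrt{\lambda_k/\mu})$ for horizontal *linear regression*. Agarwal et al. [10] replace $\sqrt s$ by $\sqrt d$ in the running time of accelerated methods, for losses whose second derivative is bounded above and below. Liu et al. [11] obtain spectrum-dependent gradient complexities by treating a top eigenspace separately. We need no lower bound on the curvature of the losses and no stability of their Hessians.

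**Borrowed techniques.**

- Finding the few coordinates that changed by a heavy-hitter sketch comes from robust interior-point methods [12]. The dyadic search is from [13].
- Dong et al. [14] combined cutting planes with barriers to query each summand only polylogarithmically often on average.
- Our smoothing is the log-Laplace transform behind the entropic barrier [15].
- The gradient estimator is a form of nested variance reduction [16], with the reconstruction of [9].
- The cuts follow the center-of-gravity method of Levin and Newman, with serious and null steps as in bundle methods. A related use of centers as search directions appears in [17].
- The preconditioner is a randomized range finder [18].

### 1.2 Our contributions

- **A spectral bound for all smooth convex losses.** Theorem 1 holds under the assumptions of [1], for any number of workers and without knowledge of the spectrum. In particular, it replaces $\sqrt{s\bar L/\mu}$ by $\min\{\sqrt{d\bar L/\mu},d^2\}$.
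- **Bits and nonsmooth losses.** With an explicit ridge term, each number needs only logarithmically many bits (Corollary 1). Lipschitz convex losses cost $\tilde O(s+d^2)$ bits, with polylogarithmic dependence on the accuracy (Corollary 2).
- **Lower bounds.** The term $s$ is necessary for every protocol. The spectral term is necessary for linear protocols when $\lambda_1/\mu\le\sqrt s$ (Theorem 2). We do not prove it necessary outside this range or for unrestricted protocols.
- **Horizontal regime.** Duality gives the analogous bound for least squares with any separable strongly convex regularizer (Corollary 3).

These results concern the volume of communication. We do not charge for local computation, which includes centroids of truncated Gaussians. The number of rounds is bounded only by the number of measurements. The powers of logarithms are large and have not been optimized.

### 1.3 Technical preliminaries

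**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Vectors are divided coordinatewise. The Bregman divergence is
$$D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle.$$
The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Vertical Case

We consider
$$\min_{x\in\mathbb R^d}\Big[F(x)=\sum_{j=1}^s\ell_j(\langle A_j,x\rangle)+\frac{\mu_0}2\|x\|^2\Big].\tag{1}$$
As in [1], all workers know the losses, including the labels. Each must output its own block of $x$.

**A1.** Every $\ell_j:\mathbb R\to\mathbb R$ is convex and has a $1$-Lipschitz derivative.

**A2.** $F$ is $\mu$-strongly convex for a known $\mu>0$, and $0\le\mu_0\le\mu$.

The factor $1/s$ and the smoothness constants of the losses are absorbed into the rows of $A$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A^\top A$, padded with zeros. Let $L\ge\max\{\lambda_1,\mu\}$ be known; one measurement gives the valid choice $\mu+\operatorname{tr}AA^\top$. Put
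$$\kappa=L/\mu,\qquad \mathcal T=s+\sum_k\min\{k,\sqrt{\lambda_k/\mu}\}\le 2s^2.$$

### 2.1 Introduction of DVP-Centroid

The method works in epochs, each of which multiplies a known bound on $F-F^*$ by $15/16$. For now, suppose that $\mathcal T$ is known up to a factor of two from above. For a failure probability $p$, set
$$\Gamma=\lceil C_\Gamma\log(2s\kappa/p)\rceil,\qquad N=\max\{\lceil\sqrt{\mathcal T}\rceil,\Gamma\},\qquad \delta=\Gamma^{-6},$$
$$M=\Gamma^2N,\qquad E=\Gamma^2N^2,\qquad T=\Gamma^2E,\qquad\beta=E/256.$$
The large constant $C_\Gamma$ is chosen last, and no other constant depends on it. Replacing $F(x)$ by $F(\sqrt b\,x)/b$ preserves A1, A2 and $A$. We may therefore assume that the known bound at the starting point $x_0$ is $F(x_0)-F^*\le E$.

**Smoothing.** The workers measure $z_0=Ax_0$ and define
$$\tilde\ell_j(z)=\ell_j(z)+\frac{(z-z_{0,j})^2}{2\kappa},\qquad \phi_j(z)=\log\int_{\mathbb R} e^{zy-\tilde\ell_j^*(y)}\,dy-\frac12\log\frac{2\pi}\kappa,$$
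where $*$ denotes the convex conjugate.

**Lemma 1.** *We have $\tilde\ell_j\le\phi_j\le\tilde\ell_j+\frac12\log2\kappa$. The width $w_j=(\phi_j'')^{-1/2}$ is $1$-Lipschitz and at least $1/\sqrt2$.*

The epoch minimizes
$$P(x)=\sum_j\phi_j(\langle A_j,x\rangle)+\frac\mu2\|x-\bar x\|^2,\qquad \bar x=(1-\mu_0/\mu)x_0.$$
Let $x^*$ be its minimizer and $P^*=P(x^*)$. For an iterate $x_t$, write $z_t=Ax_t$, $y_{t,j}=\phi_j'(z_{t,j})$ and $g_t=\nabla P(x_t)$.

**Compression.** The compressor acts on a vector $u\in\mathbb R^s$ whose inner products with public vectors are measurements. To *estimate* the norm of a subvector, we take the root mean square of its inner products with $\Gamma$ fresh standard Gaussian vectors.

> **Algorithm 1: Compress$(u)$**
>
> 1. Start with $S=\emptyset$ and the block $\{1,\dots,s\}$. Estimate the norm of $u$ on the block. If the estimate exceeds $\delta$, add the block to $S$ when it is a singleton, and otherwise process both of its halves in the same way.
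> 2. Let $u'$ be $u$ with the coordinates in $S$ set to zero. Let $\hat\nu$ be an estimate of $\|u'\|$.
> 3. Draw a standard Gaussian $G\in\mathbb R^{k\times s}$ with $k=\lceil\Gamma\delta^{-4}(1+\hat\nu^2)\rceil$. Measure $Gu'$. Return $S$ and $\hat u=G^\top Gu'/k$.

**Gradient estimation.** For $t\ge1$, let $h_t$ be the largest power of two dividing $t$, and let $t^-=t-h_t$. Let $\mathrm{ch}(t)$ be the set of positive terms of the sequence $t,t^-,(t^-)^-,\dots$. It has at most $\Gamma$ elements, and $a\in\mathrm{ch}(t)$ exactly when $a\le t<a+h_a$.

The workers keep public reference points $r_t$, their widths $\omega_{t,j}=w_j(r_{t,j})$, and stored increments $\pi_a$. Initially $r_0=z_0$ and $\hat y_0=y_0$.

> **Algorithm 2: Estimate$(t)$**
>
> 1. Let $u_t=(z_t-z_{t^-})/\omega_{t^-}$ and $(S_t,\hat u_t)=\text{Compress}(u_t)$.
> 2. For $j\notin S_t$, set $\pi_{t,j}=\hat u_{t,j}/\omega_{t^-,j}$ and $r_{t,j}=r_{t^-,j}$.
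> 3. For $j\in S_t$, measure $z_{a,j}$ for all $a\in\mathrm{ch}(t)$. For all these $a$, overwrite $\pi_{a,j}$ by $y_{a,j}-y_{a^-,j}$. Set $r_{t,j}=z_{t,j}$.
> 4. Return $\hat y_t=y_0+\sum_{a\in\mathrm{ch}(t)}\pi_a$.

**The epoch.** Let $c_1$ be a small absolute constant. Let $\mathcal G$ be the Gaussian measure with mean $x_0$ and covariance $\varsigma^2I$, where $\varsigma^2=E/(\mu N)$.

> **Algorithm 3: One epoch of DVP-Centroid**
>
> Draw a standard Gaussian $G_0\in\mathbb R^{s\times8N}$. Put $Y=A^\top G_0$ and $Q=(I+YY^\top/(N^3\mu))^{-1}$. Let $K_0=\mathbb R^d$, and $x_t=x_0$ for $t<0$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $t\ge1$, let $\hat y_t=\text{Estimate}(t)$. Put $\hat g_t=A^\top\hat y_t+\mu(x_t-\bar x)$.
> 2. Let $v_t$ be the mean of $\mathcal G$ conditioned on $K_t$, and let $\gamma_t=\langle\hat g_t,x_t-v_t\rangle$.
> 3. Among $\Gamma$ random sign vectors, let $\chi_t$ maximize $\langle\chi,A(v_t-x_t)/\omega_t\rangle$. Put $\tilde g_t=\hat g_t+\frac1{16}A^\top(\chi_t/\omega_t)$.
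> 4. If $\langle\tilde g_t,v_t-x_t\rangle<-\beta$, make a *descent step*:
> $$K_{t+1}=K_t,\qquad\Delta_t=\theta_t(v_t-x_t),\qquad\theta_t=\frac{c_1\gamma_t}{\gamma_t^2+\mu\|v_t-x_t\|^2}.$$
> 5. Otherwise make a *cut*:
> $$K_{t+1}=K_t\cap\{x:\langle\tilde g_t,x-x_t\rangle\le-\beta\},\qquad\Delta_t=-\frac{c_1}{N^2\mu}Q\hat g_t.$$
> 6. Define $x_{t+1}$ by
> $$\sum_{\tau=1}^T\tau^{-2}(x_{t+1}-x_{t+1-\tau})=\Delta_t.\tag{2}$$
> 7. Stop if $\mathcal G(K_{t+1})<\exp(-M)$.
>
> Among the executed iterations, return the $x_t$ that minimizes
> $$\hat P_t=\sum_j\big[\phi_j(r_{t,j})+\phi_j'(r_{t,j})(z_{t,j}-r_{t,j})\big]+\frac\mu2\|x_t-\bar x\|^2.$$

If $x_0=A^\top\alpha$ with $\alpha$ public, then every vector in $\mathbb R^d$ used above has this form. For $Q\hat g_t$ this follows from the identity $Q=I-Y(N^3\mu I+Y^\top Y)^{-1}Y^\top$. The vector $v_t-x_0$ is a combination of the cut normals $\tilde g_i$. Its coefficients and the mass $\mathcal G(K_t)$ depend only on the numbers $\langle\tilde g_i,\tilde g_{i'}\rangle$ and $\langle\tilde g_i,x_i-x_0\rangle$. So the method is a linear protocol.

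Update (2) extends the negative momentum of Katyusha. Instead of using one snapshot, it pulls toward the iterate $\tau$ steps back with weight $\tau^{-2}$. This costs only a logarithmic factor and controls the movement on all time scales at once.

### 2.2 Convergence results

Lemmas 2–5 hold on an event of probability at least $1-p$, defined in Appendix B. Sums over $t$ run over the executed iterations. Define
$$q_t=-\langle\hat g_t,\Delta_t\rangle,\qquad \mathcal D_t=q_t+\sum_{\tau=1}^T\tau^{-2}D_P(x_{t-\tau},x_t),\qquad\mathcal D=\sum_t\mathcal D_t,$$
$$m_t=\sum_j\min\{1,u_{t,j}^2\},\qquad\mathcal W=\sum_t\langle\hat y_t-y_t,A\Delta_t\rangle.$$

The first lemma bounds the cost of the estimator by the movement $m_t$.

**Lemma 2.** *For all $t$ and $j$,*
$$|z_{t,j}-r_{t,j}|\le2\delta\Gamma\omega_{t,j},\qquad|\hat y_{t,j}-y_{t,j}|\le C\delta^2\Gamma^2/\omega_{t,j}.$$
*The call Estimate$(t)$ uses at most $C\Gamma\delta^{-4}(1+m_t)$ measurements.*

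The second bounds $\mathcal D$ by the initial gap and the work $\mathcal W$ done by the compression error.

**Lemma 3.** *We have $q_t\ge0$ and $\mathcal D\le4\Gamma E+2|\mathcal W|$.*

The third is the main estimate. Bounding $\mathcal W$ step by step is too lossy, because each sketching error persists over many steps and the iterates adapt to it. We instead sum the work of each error over its whole lifetime.

**Lemma 4.** *We have $\sum_tm_t\le C\Gamma^2\mathcal D$ and $|\mathcal W|\le\mathcal D/4+CE$. Consequently $\mathcal D\le C\Gamma E$.*

A Gaussian volume argument then completes the epoch.

**Lemma 5.** *Algorithm 3 uses at most $C\Gamma^{30}N^2$ measurements and returns a point with $F-F^*\le\frac{15}{16}E$.*

**Theorem 1.** *Let A1 and A2 hold, and let $\varepsilon,p\in(0,1/4]$. There is a linear protocol that, with probability at least $1-p$, outputs $\hat x$ with*
$$F(\hat x)-F^*\le\varepsilon\,(F(0)-F^*)$$
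*after*
$$\tilde O\Big(\Big(s+\sum_k\min\big\{k,\sqrt{\lambda_k/\mu}\big\}\Big)\log\frac1\varepsilon\Big)$$
*measurements. Here $\tilde O$ hides a fixed polynomial in $\log(s\kappa/p)$ and $\log\log(1/\varepsilon)$. The protocol does not need to know the spectrum.*

### 2.3 Finite precision and nonsmooth losses

Write $\ell'(0)=(\ell_j'(0))_{j\le s}$. In this subsection, $\tilde O$ also hides polynomials in $\log n$ and $\log(1/\varepsilon)$.

**Corollary 1.** *Let $\mu_0=\mu$. With probability at least $1-p$, a point with $F(\hat x)-F^*\le\varepsilon\|\ell'(0)\|^2$ can be found while each worker sends and receives $\tilde O(\mathcal T)$ bits.*

**Corollary 2.** *Let $f(x)=\frac1s\sum_jf_j(\langle X_j,x\rangle)$ with convex $1$-Lipschitz $f_j$. Let the columns of $X$ be split among the workers, and let $\Sigma=X^\top X/s$. With probability at least $1-p$, a point with $f(\hat x)\le\min_{\|x\|\le R}f(x)+\varepsilon$ can be found with*
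$$\tilde O\Big(s+\sum_k\min\big\{k,R\sqrt{\lambda_k(\Sigma)}/\varepsilon\big\}\Big)\le\tilde O(s+d^2)$$
*bits per worker. The hidden factor includes a polynomial in $\log(2+R^2\|\Sigma\|)$.*

### 2.4 Lower bounds

**Theorem 2.** *Let $\mu_0=\mu$ and $\varepsilon=cs^{-3}$. Suppose that the accuracy of Theorem 1 or of Corollary 1 is required with probability $0.9$.*

*(a) Every protocol needs $\Omega(s)$ bits, even when $n=d=2$ and $\lambda_1\le\mu$.*

*(b) Fix $\nu\in(0,1)$. Let $k\le s$ be sufficiently large and $\bar\lambda\ge20\mu$. On least-squares problems of rank at most $k$ with $\lambda_1\le\bar\lambda$, every linear protocol needs at least $k^{1-\nu}\min\{k^{1/3},\sqrt{\bar\lambda/\mu}\}$ measurements.*

By (a), Corollary 1 is optimal up to logarithms among all protocols when $s\ge d^2$.

Now fix any profile $(\lambda_k)$ with $\mu\le\lambda_2\le\lambda_1\le\mu\sqrt s$, and consider the problems whose eigenvalues are bounded by it. The indices with $k<s^{3/4}$ or $\lambda_k<20\mu$ contribute $O(s)$ to $\mathcal T$. Every other index satisfies $\sqrt{\lambda_k/\mu}\le k^{1/3}$. Together these indices contribute at most $(1+\log s)\max_kk\sqrt{\lambda_k/\mu}$, with the maximum taken over them. So for each such profile, the two lower bounds together match $\mathcal T$ up to a factor $s^{o(1)}$.

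## 3 Horizontal Case

Suppose now that the rows of $X\in\mathbb R^{s\times d}$ and the entries of $b$ are split among the workers. Consider
$$\min_{u\in\mathbb R^d}\ \frac12\|Xu-b\|^2+\sum_{j=1}^df_j(u_j),$$
where the $f_j$ are public, proper, closed and $\mu$-strongly convex. This includes the elastic net and ridge regression with box constraints. Let $u^*$ be the solution, and let $u^0$ minimize $\sum_jf_j(u_j)-\langle X^\top b,u\rangle$.

**Corollary 3.** *With probability at least $1-p$, all workers obtain $\hat u$ with $\|\hat u-u^*\|^2\le\varepsilon\|u^0\|^2$ after each sends*
$$\tilde O\Big(\Big(d+\sum_k\min\big\{k,\sqrt{\lambda_k(X^\top X)/\mu}\big\}\Big)\log\frac1\varepsilon\Big)$$
*numbers.*

# Supplementary Material

## A Auxiliary Lemmas

Besides standard concentration inequalities [22], we use four known facts.

- **(F1)** A centered real log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [15, Lemma 2].
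- **(F2)** A density $e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ being $\alpha$-strongly convex has covariance at most $I/\alpha$ [19].
- **(F3)** Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$ [20].
- **(F4)** For a centered Gaussian vector, $\Pr(|X_i|\le b\text{ for all }i)\ge\prod_i\Pr(|X_i|\le b)$ [21].

**Lemma 6.** *Let $\phi''=w^{-2}$, where $w>0$ is $1$-Lipschitz. Define the metric $\mathsf d(z,z')=\min\{1,|\int_z^{z'}dh/w(h)|\}$. Put $\varrho=|z'-z|/w(z)$ and $D=D_\phi(z',z)$. Then*
$$\varrho\le\sqrt{2D}+2D,\qquad\tfrac12\min\{1,\varrho\}\le\mathsf d(z,z')\le2\min\{1,\varrho\},\qquad\mathsf d(z,z')^2\le16D.$$
*If $\varrho\le1/2$, then $D\le2\varrho^2$.*

**Proof.** Integrate the bounds $w(z)-|h|\le w(z+h)\le w(z)+|h|$. The integral in $\mathsf d$ is at least $\log(1+\varrho)$, and at most $-\log(1-\varrho)$ when $\varrho<1$. Also
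$$D\ge\varrho-\log(1+\varrho)\ge\frac{\varrho^2}{2(1+\varrho)}\ge\frac14\min\{1,\varrho\}^2.$$
These give the three displayed claims. For $\varrho\le1/2$, we have $\phi''\le4/w(z)^2$ between $z$ and $z'$, which gives the last one. ∎

The next lemma is a discrete inequality of Garsia–Rodemich–Rumsey type.

**Lemma 7.** *Let $(p_t)_{t\in I}$ be points of a metric space, indexed by an integer interval. Then*
$$\max_{t,t'\in I}\mathsf d(p_t,p_{t'})^2\le C\log(2|I|)\sum_{u<t,\ u,t\in I}\frac{\mathsf d(p_u,p_t)^2}{(t-u)^2}.$$

**Proof.** Call the sum $\Sigma$ and let $R=\lceil\log_2|I|\rceil$. Fix $t$, and choose intervals $\{t\}=J_0\subset\dots\subset J_R=I$ with $|J_i|=2^i$ for $i<R$. Let $U_i$ be independent and uniform on $J_i$.

The probability that $(U_i,U_{i+1})=(u,u')$ is at most $4^{-i}$, and it vanishes unless $|u-u'|<2^{i+1}$. Summing over $i$ gives $\sum_i\mathbb E\,\mathsf d(p_{U_i},p_{U_{i+1}})^2\le C\Sigma$. By Cauchy–Schwarz, $\mathbb E\,\mathsf d(p_t,p_{U_R})^2\le CR\Sigma$. The law of $U_R$ does not depend on $t$, so the triangle inequality finishes the proof. ∎

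The following union bound is in the style of Birgé and Massart's model selection.

**Lemma 8.** *Let $\mathcal U\subseteq\mathbb R^s$ be a subspace and $B$ a matrix with $s$ rows, with $\dim\mathcal U+\|B\|_*\le R$. Let $\xi\sim\mathcal N(0,I_s)$. With probability at least $1-4e^{-\Gamma/2}$, the following holds simultaneously for all $J\subseteq\{1,\dots,s\}$, all $f\in\mathcal U$ and all $x$. If $\psi$ is $f+Bx$ with the coordinates in $J$ set to zero, then*
$$|\langle\xi,\psi\rangle|\le\Big(\sqrt R+\sqrt{\Gamma(1+|J|)}\Big)\big(\|\psi\|+\|x\|\big).$$

**Proof.** Fix $J$, and set its coordinates to zero in $\mathcal U$ and $B$. This increases neither the dimension nor the nuclear norm. Let $\Pi'$ project onto the span of $\mathcal U$ and the left singular vectors of $B$ with singular value above $1$. Its rank is at most $R$.

The matrix $B'=(I-\Pi')B$ satisfies $\|B'\|\le1$ and $\|B'\|_F^2\le R$, and $\psi=\Pi'\psi+B'x$. Hence
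$$|\langle\xi,\psi\rangle|\le\|\Pi'\xi\|\|\psi\|+\|B'^\top\xi\|\|x\|.$$
Both Gaussian norms are $1$-Lipschitz in $\xi$ and have mean at most $\sqrt R$. Each exceeds the stated bound with probability at most $e^{-\Gamma(1+|J|)/2}$. Sum over $J$, using $se^{-\Gamma/2}\le1/2$. ∎

**Lemma 9.** *Let $\Pi$ be the orthogonal projector onto the range of $Y$. Then $I-\Pi\preceq Q\preceq I$. With probability at least $1-2e^{-cN}$,*
$$A^\top A\preceq CN^2\mu\,Q^{-1},\qquad\|A(I-\Pi)\|_*\le CN^2\sqrt\mu,\qquad\|A(I-\Pi)\|_F^2\le CN^3\mu.$$

**Proof.** The first claim is immediate. We have $\lambda_{2N}\le N^2\mu$, since otherwise $\mathcal T\ge\sum_{k\le2N}\min\{k,N\}>N^2$. Write $A=A'+A''$, where $A'$ carries the top $2N$ singular values. Then
$$\|A''\|\le N\sqrt\mu,\qquad\|A''\|_*\le N^2\sqrt\mu,\qquad\|A''\|_F^2\le N^3\mu.$$

With the stated probability, the standard bounds for Gaussian matrices give $\|G_0^\top A'x\|\ge c\sqrt N\|A'x\|$ for all $x$, and
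$$\|G_0^\top A''\|\le\|A''\|_F+C\sqrt N\|A''\|\le CN^{3/2}\sqrt\mu.$$
Therefore $\|Ax\|\le C\|Y^\top x\|/\sqrt N+CN\sqrt\mu\|x\|$, which is the matrix inequality.

It follows that $\|A(I-\Pi)\|\le CN\sqrt\mu$. The $k$-th singular value of $A(I-\Pi)$ is also at most $\sqrt{\lambda_k}$. Using the first bound for $k\le2N$ and the second for $k>2N$ gives both norm estimates. ∎

**Lemma 10.** *Let $Z_t=\mathcal G(K_t)$. For executed iterations $a\le t$,*
$$\mu\|v_t-v_a\|^2\le\frac{2E}N\log\frac{Z_a}{Z_t}.$$
*An epoch has at most $3M$ cuts.*

**Proof.** Apply (F2) to the exponential tilts of $\mathcal G$ conditioned on $K_a$. This gives $\mathbb E[e^{\langle h,x-v_a\rangle}\mid K_a]\le e^{\varsigma^2\|h\|^2/2}$. By Jensen's inequality on $K_t$, the left side is at least $(Z_t/Z_a)e^{\langle h,v_t-v_a\rangle}$. Take $h=(v_t-v_a)/\varsigma^2$.

By (F3), each cut multiplies the mass by at most $1-1/e$. The stopping rule then bounds the number of cuts. ∎

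## B Vertical case

### B.1 Smoothing and the good event

**Proof of Lemma 1.** The function $\tilde\ell_j^*$ is $\frac12$-strongly convex and $\kappa$-smooth. Put $y_0=\tilde\ell_j'(z)$. Then
$$\tilde\ell_j(z)-\tfrac\kappa2(y-y_0)^2\le zy-\tilde\ell_j^*(y)\le\tilde\ell_j(z)-\tfrac14(y-y_0)^2.$$
Exponentiating and integrating gives the bounds on $\phi_j$.

The derivatives $\phi_j''$ and $\phi_j'''$ are the variance and third central moment of the density proportional to $e^{zy-\tilde\ell_j^*(y)}$. So (F2) gives $\phi_j''\le2$, and (F1) gives $|w_j'|=\frac12|\phi_j'''|(\phi_j'')^{-3/2}\le1$. ∎

Define
$$\tilde F(x)=F(x)+\frac1{2\kappa}\|A(x-x_0)\|^2+\frac{\mu-\mu_0}2\|x-x_0\|^2.$$
Then $F\le\tilde F\le F+\mu\|x-x_0\|^2$. Evaluate $\tilde F$ a quarter of the way from $x_0$ to the minimizer of $F$. By A2,
$$\min\tilde F\le F^*+\tfrac34E+\tfrac18E.$$
By Lemma 1, $P-\tilde F$ takes values in an interval of length $\frac s2\log2\kappa\le E/32$. Hence
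$$P(x_0)-P^*\le2E,\qquad\text{and}\qquad P(x)-P^*\le\frac E{32}\ \Longrightarrow\ F(x)-F^*\le\frac{15}{16}E.\tag{3}$$

We next describe the output of Algorithm 1. If $u'\ne0$, put $\bar u=u'/\|u'\|$ and $g=G\bar u$. The matrix $G(I-\bar u\bar u^\top)$ is independent of $g$. So, on an enlarged probability space,
$$\hat u=\frac{\|g\|^2}ku'+\sigma(I-\bar u\bar u^\top)\xi=(1+b)u'+\sigma\xi,$$
where
$$\sigma=\frac{\|u'\|\|g\|}k,\qquad b=\frac{\|g\|^2}k-1-\frac{\|g\|\langle\bar u,\xi\rangle}k.$$
Here $\xi$ is standard Gaussian conditionally on everything that precedes the drawing of $G$. If $u'=0$, take $b=\sigma=0$.

The *good event* consists of the following statements.

- **(G1)** The conclusions of Lemma 9 hold.
- **(G2)** In every call of Algorithm 1, each norm estimate is correct within a factor of $2$. Moreover $|b|\le C\delta^2$, $\sigma^2\le C\delta^4/\Gamma$ and $\|\xi\|_\infty^2\le\Gamma$.
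- **(G3)** In every iteration, $\langle\chi_t,A(v_t-x_t)/\omega_t\rangle\ge\frac12\|A(v_t-x_t)/\omega_t\|$ and $\|(I-\Pi)A^\top(\chi_t/\omega_t)\|^2\le C\Gamma N^3\mu$.
- **(G4)** The conclusion of Lemma 8 holds in each of its at most $T(T+1)$ applications in Section B.4.

Statement (G2) follows from Gaussian and chi-square tail bounds. For the first part of (G3), each sign vector succeeds with probability at least $3/32$ by the Paley–Zygmund inequality. The second part holds for all $\Gamma$ candidates by Hoeffding's inequality in Hilbert space and Lemma 9.

There are at most $CT^2$ events, each failing with conditional probability at most $Cse^{-c\Gamma}$. So the good event has probability at least $1-p$. We assume it through Section B.5.

### B.2 Proof of Lemma 2

By (G2), $|u_{t,j}|>\delta/2$ on $S_t$ and $|u_{t,j}|\le2\delta$ off $S_t$. A block whose estimate exceeds $\delta$ contributes at least $\delta^2/4$ to $m_t$. So there are at most $4m_t/\delta^2$ such blocks at each depth, and $|S_t|\le4m_t/\delta^2$. Also $\hat\nu^2\le4m_t$. Adding the costs of the search, the sketch and the exact values gives the stated count.

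Induction along $\mathrm{ch}(t)$ gives $|z_{t,j}-r_{t,j}|\le2\delta\,|\mathrm{ch}(t)|\,\omega_{t,j}$. Since $w_j$ is $1$-Lipschitz, it follows that
$$\tfrac12\omega_{t,j}\le w_j(z_{t,j})\le2\omega_{t,j}.\tag{4}$$

Let $a\ge1$ and $j\notin S_a$. Between $z_{a^-,j}$ and $z_{a,j}$, the width is within a factor $1\pm2\delta\Gamma$ of $\omega_{a^-,j}$. Hence $\omega_{a^-,j}(y_{a,j}-y_{a^-,j})=(1+O(\delta\Gamma))u_{a,j}$. The scaled error of the stored increment is therefore
$$e_{a,j}:=\hat u_{a,j}-\omega_{a^-,j}(y_{a,j}-y_{a^-,j})=\sigma_a\xi_{a,j}+b_{a,j},\qquad|b_{a,j}|\le C\delta\Gamma|u_{a,j}|.\tag{5}$$
In particular $|e_{a,j}|\le C\delta^2\Gamma$. Put $e_{a,j}=0$ for $j\in S_a$.

Let $I_a$ be the set of executed iterations in $[a,a+h_a)$. Let $I_{a,j}$ be the part of $I_a$ strictly before the first $t\in I_a$ with $j\in S_t$, or all of $I_a$ if there is no such $t$. The error $e_{a,j}$ is present exactly during $I_{a,j}$, so
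$$\hat y_{t,j}-y_{t,j}=\sum_{a:\,t\in I_{a,j}}\frac{e_{a,j}}{\omega_{a^-,j}}.\tag{6}$$
For $t\in I_{a,j}$ we have $r_{t,j}=r_{a^-,j}$, and thus $\omega_{t,j}=\omega_{a^-,j}$. The sum has at most $\Gamma$ terms, which proves the bound on $\hat y_t-y_t$. ∎

### B.3 Proof of Lemma 3

We first show that, for $c_1$ small enough, every step satisfies
$$\|A\Delta_t/w(z_t)\|^2\le q_t,\qquad D_P(x_t+2\Delta_t,x_t)\le q_t.\tag{7}$$
The constants in the next two paragraphs do not depend on $c_1$.

*Descent steps.* The test in step 4 and (G3) give
$$\gamma_t>\beta+\tfrac1{32}\|A(v_t-x_t)/\omega_t\|.$$
So $0\le\theta_t\le c_1/\beta$ and $0\le q_t=\theta_t\gamma_t\le c_1$. By (4), $\|A\Delta_t/w(z_t)\|\le64q_t$. Also $\mu\|\Delta_t\|^2\le c_1q_t$. By the last part of Lemma 6, both left sides in (7) are at most $Cc_1q_t$.

*Cuts.* Here $q_t=\frac{c_1}{N^2\mu}\langle\hat g_t,Q\hat g_t\rangle\ge0$. Lemma 9 gives
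$$\|A\Delta_t\|^2\le Cc_1q_t,\qquad\mu\|\Delta_t\|^2\le\frac{c_1q_t}{N^2},\qquad\|(I-\Pi)\hat g_t\|^2\le\frac{N^2\mu}{c_1}q_t.\tag{8}$$
Since $\phi_j''\le2$, both left sides in (7) are again at most $Cc_1q_t$. We now fix $c_1$ so that (7) holds.

Take the inner product of (2) with $g_{t+1}$:
$$\langle g_{t+1},\Delta_t\rangle=\sum_\tau\tau^{-2}\big[P(x_{t+1})-P(x_{t+1-\tau})+D_P(x_{t+1-\tau},x_{t+1})\big].$$
Expanding the inequality $D_P(x_t+2\Delta_t,x_{t+1})\ge0$ gives
$$2\langle g_{t+1}-g_t,\Delta_t\rangle\le D_P(x_t,x_{t+1})+D_P(x_t+2\Delta_t,x_t).$$
Moreover $\langle g_t,\Delta_t\rangle=-q_t-\langle\hat y_t-y_t,A\Delta_t\rangle$. Combining these three relations with (7),
$$\sum_\tau\tau^{-2}\Big[P(x_{t+1})-P(x_{t+1-\tau})+\tfrac12D_P(x_{t+1-\tau},x_{t+1})\Big]+\tfrac12q_t\le-\langle\hat y_t-y_t,A\Delta_t\rangle.$$

Sum over $t$. For each $\tau$, the function values telescope to at least $-\tau(P(x_0)-P^*)\ge-2\tau E$. Since $\sum_{\tau\le T}1/\tau\le\Gamma$, we obtain $\mathcal D/2\le2\Gamma E+|\mathcal W|$. ∎

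### B.4 Proof of Lemma 4

Let $D_j$ and $\mathsf d_j$ be the divergence and metric of $\phi_j$. Define
$$\mathcal D_{t,j}=\frac{(A\Delta_t)_j^2}{w_j(z_{t,j})^2}+\sum_\tau\tau^{-2}D_j(z_{t-\tau,j},z_{t,j}),\qquad X_{a,j}=\sum_{t\in I_a}\mathcal D_{t,j}.$$
By (7), $\sum_j\mathcal D_{t,j}\le\mathcal D_t$. Let $n_a$ be the number of cuts in $I_a$, and put
$$V_a=\sum_{t\in I_a}\mathcal D_t+\frac EN\log\frac{Z_a}{Z_{\max I_a}},\qquad R_a=h_a+n_aN.$$
Then $\sum_jX_{a,j}\le V_a$. Intervals $I_a$ with equal $h_a$ are disjoint, and $h_a$ takes at most $\Gamma$ values. By the stopping rule and Lemma 10,
$$\sum_aV_a\le\Gamma\mathcal D+\Gamma^3E,\qquad\sum_aR_a\le\Gamma(T+3MN)\le C\Gamma^3E.\tag{9}$$

**Step 1: total movement.** By (4) and Lemmas 6 and 7,
$$\min\{1,u_{a,j}^2\}\le16\,\mathsf d_j(z_{a^-,j},z_{a,j})^2\le C\Gamma\sum_{a^-<t\le a}\mathcal D_{t,j}.$$
Each $t$ lies in at most $\Gamma$ intervals $(a^-,a]$. Hence $\sum_am_a\le C\Gamma^2\mathcal D$.

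**Step 2: displacement during the lifetime of one error.** By (6), $\mathcal W=\sum_a\mathcal W_a$, where
$$\mathcal W_a=\sum_{j\notin S_a}e_{a,j}\psi_{a,j},\qquad\psi_{a,j}=\frac1{\omega_{a^-,j}}\sum_{t\in I_{a,j}}(A\Delta_t)_j.$$
We claim that
$$|\psi_{a,j}|\le C\big(\Gamma^{3/2}\sqrt{X_{a,j}}+X_{a,j}\big).\tag{10}$$
Write $I_{a,j}=[a,b]$, $\omega=\omega_{a^-,j}$, $X=X_{a,j}$, and $z_t$ for $z_{t,j}$. By (2),
$$\omega\psi_{a,j}=(A\Delta_b)_j+\sum_{t=a+1}^b\sum_\tau\tau^{-2}(z_t-z_{t-\tau}).$$
We bound three groups of terms.

- The first term is at most $2\omega\sqrt X$ in absolute value, by (4).
- Consider the terms with $t-\tau<a$. There are at most $\tau$ of them for each $\tau$, so their weights sum to at most $\Gamma$. By (4) and Lemma 6, each satisfies $|z_t-z_{t-\tau}|\le2\omega(\sqrt{2D}+2D)$ with $D=D_j(z_{t-\tau},z_t)$. By Cauchy–Schwarz they contribute at most $C\omega(\sqrt{\Gamma X}+X)$.
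- Consider the terms with $t-\tau\ge a$. For each $\tau$, they telescope to at most $\tau$ differences $z_t-z_{t'}$ with $t,t'\in[a,b]$. These points are within $2\delta\Gamma\omega$ of a common reference point. So Lemmas 6 and 7 give $|z_t-z_{t'}|\le4\omega\,\mathsf d_j(z_t,z_{t'})\le C\omega\sqrt{\Gamma X}$. The total is at most $C\omega\Gamma^{3/2}\sqrt X$.

This proves (10).

**Step 3: coordinates that move far.** Suppose that $j\notin S_a$ but $j\in S_t$ for some $t\in I_a$. Then $t^-\in I_a$, and $\mathsf d_j(z_{t^-,j},z_{t,j})\ge\delta/8$. Lemmas 6 and 7 give $X_{a,j}\ge c_2\delta^2/\Gamma$ for an absolute constant $c_2\le1$. Define
$$J_a=\{j\notin S_a:X_{a,j}\ge c_2\delta^2/\Gamma\},\qquad\text{so that}\qquad|J_a|\le C\Gamma V_a/\delta^2.$$
On $J_a$ we have $\sqrt{X_{a,j}}\le C\sqrt\Gamma X_{a,j}/\delta$. By (10) and $|e_{a,j}|\le C\delta^2\Gamma$,
$$\sum_{j\in J_a}|e_{a,j}\psi_{a,j}|\le C\delta\Gamma^3V_a.\tag{11}$$

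**Step 4: bias on the other coordinates.** For $j\notin S_a\cup J_a$, we have $I_{a,j}=I_a$ and $X_{a,j}\le1$. Let $\Theta$ be the diagonal matrix with entries $1/\omega_{a^-,j}$ off $S_a$ and $0$ on $S_a$. Let $\psi$ be the vector $\Theta A\sum_{t\in I_a}\Delta_t$ with the coordinates in $J_a$ set to zero. By (10), $\|\psi\|^2\le C\Gamma^3V_a$.

The remaining part of $\mathcal W_a$ is $\sum_jb_{a,j}\psi_j+\sigma_a\langle\xi_a,\psi\rangle$. By (5),
$$\Big|\sum_jb_{a,j}\psi_j\Big|\le C\delta\Gamma\sqrt{m_a}\sqrt{\Gamma^3V_a}\le C\delta(\Gamma^2m_a+\Gamma^3V_a).\tag{12}$$

**Step 5: Gaussian noise on the other coordinates.** Let $\mathcal V$ be the span of $v_a$, $x_a$ and the vectors $\sum_{\tau\ge t-a}\tau^{-2}x_{t-\tau}$ for $a<t<a+h_a$. Its dimension is at most $h_a+1$. The objects $\mathcal V$, $\Theta$ and $\Pi$ are all determined before the matrix $G$ of call $a$ is drawn.

If $n_a=0$, then $v_t=v_a$ on $I_a$. Induction using (2) shows that $x_t,\Delta_t\in\mathcal V$ for all $t\in I_a$. In this case we apply Lemma 8 with $\mathcal U=\Theta A\mathcal V$, $B=0$ and $x=0$.

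If $n_a\ge1$, then $\sum_{t\in I_a}\Delta_t$ is a multiple of $v_a-x_a$ plus the vector
$$\Delta'=\sum_{\text{descent steps }t\in I_a}\theta_t\big[(v_t-v_a)-(x_t-x_a)\big]+\sum_{\text{cuts }t\in I_a}\Delta_t.$$
For $t\in I_a$, Lemma 10 gives $\mu\|v_t-v_a\|^2\le2V_a$. Lemma 7 and the strong convexity of $P$ give $\mu\|x_t-x_a\|^2\le C\Gamma V_a$. Using $\theta_t\le1/N^2$ and (8),
$$\sqrt\mu\|\Delta'\|\le\frac{Ch_a}{N^2}\sqrt{\Gamma V_a}+\frac{\sqrt{n_aV_a}}N\le\frac{CR_a}{N^2}\sqrt{\Gamma V_a}.$$
In this case we apply Lemma 8 with
$$\mathcal U=\Theta A(\mathcal V+\operatorname{range}\Pi),\qquad B=\frac{R_a}{N^2\sqrt\mu}\Theta A(I-\Pi),\qquad x=\frac{N^2\sqrt\mu}{R_a}\Delta'.$$

In both cases $\dim\mathcal U+\|B\|_*\le CR_a$, by Lemma 9 and $\|\Theta\|\le\sqrt2$. Also $\|x\|^2\le C\Gamma V_a$. The number $n_a$ depends on $\xi_a$, so (G4) includes one application for each of its possible values. We obtain
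$$\begin{aligned}\sigma_a|\langle\xi_a,\psi\rangle|&\le\frac{C\delta^2}{\sqrt\Gamma}\sqrt{R_a+\Gamma+\Gamma|J_a|}\,\sqrt{\Gamma^3V_a}\\&\le C\sqrt{\delta^4R_a+\delta^2\Gamma V_a}\,\sqrt{\Gamma^3V_a}\le C\delta\Gamma^2(R_a+V_a).\end{aligned}\tag{13}$$

**Conclusion.** Sum (11)–(13) over $a$, and use (9) and Step 1. This gives
$$|\mathcal W|\le C\delta(\Gamma^4\mathcal D+\Gamma^6E)\le\mathcal D/4+CE.$$
With Lemma 3, it follows that $\mathcal D\le C\Gamma E$. ∎

### B.5 Proof of Lemma 5

**Communication.** Initialization takes $s+64N^2$ measurements. Apart from the estimator, each iteration takes $O(\Gamma)$ measurements, and each cut takes a further $O(M)$. By Lemmas 2, 4 and 10, the total is at most
$$C\Gamma\delta^{-4}(T+\Gamma^3E)+CM^2\le C\Gamma^{30}N^2.$$

**The epoch stops at step 7.** Lemmas 4, 7 and 10 give
$$\mu\|x_t-x_0\|^2+\mu\|v_t-x_0\|^2\le C\Gamma^2E.\tag{14}$$
Since $E\ge\Gamma^4$, this implies $\mu\|v_t-x_t\|^2\le\beta^2$. So each descent step has $q_t\ge c_1/2$, and there are at most $C\Gamma E$ descent steps. Together with at most $3M$ cuts, this is fewer than $T$ iterations. Hence the final body $K$ satisfies $\mathcal G(K)<\exp(-M)$.

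**Some iterate is good.** Suppose for contradiction that $P(x_t)-P^*>4\beta$ for every executed $t$.

By Lemma 2 and (4), $\tilde g_t-g_t=A^\top\zeta$ with $|\zeta_j|\le1/(4w_j(z_{t,j}))$. Lemma 6 gives $\varrho\le\frac12+3D$. Therefore
$$\langle\tilde g_t,x^*-x_t\rangle\le-4\beta-D_P(x^*,x_t)+\frac s8+\frac34D_P(x^*,x_t)\le-3\beta.$$
So $K\supseteq x^*+\mathcal S$, where
$$\mathcal S=\{\xi:\ |\langle\tilde g_t,\Pi\xi\rangle|\le\beta\text{ and }|\langle\tilde g_t,(I-\Pi)\xi\rangle|\le\beta\text{ for all cuts }t\}.$$
Regard the cuts as fixed, and let $\xi\sim\mathcal N(0,\varsigma^2I)$. Since $\mathcal S$ is symmetric and $\mu\|x^*-x_0\|^2\le4E$,
$$\mathcal G(K)\ge e^{-\|x^*-x_0\|^2/(2\varsigma^2)}\Pr(\xi\in\mathcal S)\ge e^{-2N}\Pr(\xi\in\mathcal S).$$
The conditions on $\Pi\xi$ and $(I-\Pi)\xi$ are independent, and we treat them separately.

For $\Pi\xi$, note that $P$ is $3L$-smooth, so (14) gives $\|\tilde g_t\|\le C\kappa\Gamma\sqrt{\mu E}$. It therefore suffices that each of the at most $8N$ coordinates of $\Pi\xi/\varsigma$ has absolute value at most $c/(\kappa\Gamma)$. This has probability at least $\exp(-C\Gamma N)$.

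For $(I-\Pi)\xi$, use (F4) and the elementary bound $\Pr(|X|\le\beta)\ge\exp(-C\operatorname{Var}X/\beta^2)$ for a centered Gaussian $X$. By (8) and (G3),
$$\frac{\varsigma^2}{\beta^2}\sum_{\text{cuts }t}\|(I-\Pi)\tilde g_t\|^2\le\frac C{\mu NE}\big(N^2\mu\,\mathcal D+M\Gamma N^3\mu\big)\le C\Gamma N.$$

Altogether $\mathcal G(K)\ge\exp(-C\Gamma N)>\exp(-M)$, a contradiction.

**The returned iterate is good.** By Lemmas 2 and 6,
$$0\le P(x_t)-\hat P_t=\sum_jD_j(z_{t,j},r_{t,j})\le s\le\beta.$$
So the output satisfies $P-P^*\le5\beta\le E/32$, and (3) completes the proof. ∎

### B.6 Proof of Theorem 1

Start at $x=0$ with the bound $E_0=\|\nabla F(0)\|^2/(2\mu)\ge F(0)-F^*$, which costs one measurement. If $E_0=0$, output $0$.

For each guess $s,2s,4s,\dots$ of $\mathcal T$, run $O(\log(\kappa/\varepsilon))$ epochs from $0$, enough to reduce the bound to $\varepsilon E_0/(4\kappa^2)$. Divide the failure probability equally among these epochs. Abandon the guess if an epoch exceeds the budget of Lemma 5. At the end of a guess, use $s+1$ measurements to test whether
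$$\|\nabla F(\hat x)\|^2\le\frac\varepsilon{2\kappa}\|\nabla F(0)\|^2.$$

Recall that $2\mu(F-F^*)\le\|\nabla F\|^2\le4L(F-F^*)$. So any point that passes the test has the required accuracy. By Lemma 5, the first guess that is at least $\mathcal T$ passes with probability at least $1-p$. The costs of the guesses grow geometrically, which gives the stated total. ∎

### B.7 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** We show that a run with rounded messages is statistically close to an exact run on a slightly larger data matrix.

By public Gram–Schmidt, we may assume that the measurement matrices $H_1,H_2,\dots$ are symmetric and orthonormal in the Frobenius inner product. There are at most $s^2$ of them. Let $W$ be a standard Gaussian element of the space of symmetric matrices, and put
$$K'=AA^\top+\zeta\Big(W+\frac spI\Big),\qquad\zeta=\frac{\varepsilon\mu p}{32\kappa^2s}.$$
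With probability at least $1-p$ we have $\|W\|\le s/p$. Then $K'=A'A'^\top$ for a matrix $A'=[A,B]$ with $\|B\|^2\le\varepsilon\mu/(16\kappa^2)$. Problem (1) for $A'$, with objective $F'$, satisfies A1 and A2. Its parameters $L$ and $\mathcal T$ are at most doubled.

By rotation invariance, the exact answers for $K'$ are distributed as
$$\langle H_i,AA^\top\rangle+\frac{\zeta s}p\operatorname{tr}H_i+\zeta\xi_i$$
with independent standard Gaussians $\xi_i$. To simulate them, each worker rounds its share to a multiple of $\zeta p/(ns^2)$, and the other two terms are added publicly. Each share is at most $\sqrt sL$ in absolute value, so it takes $O(\log(ns\kappa/(\varepsilon p)))$ bits. Rounding changes the law of all the answers by at most $p$ in total variation.

Run Theorem 1 in this way with accuracy $\varepsilon/(2\kappa)$. Write $y=\ell'(0)$, so that $F'(0)-\min F'\le\kappa\|y\|^2$. Except with probability $3p$, the simulated output $(x,u)=(A^\top\alpha,B^\top\alpha)$ satisfies
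$$F'(x,u)\le F^*+\frac\varepsilon2\|y\|^2,\qquad F'(x,u)\le F'(0).$$
The second inequality and strong convexity give $\|x\|\le2\sqrt{2L}\|y\|/\mu$. Hence $\|\ell'(Ax)\|\le4\kappa\|y\|$. By convexity,
$$F(x)\le F'(x,u)+\|\ell'(Ax)\|\|B\|\|u\|-\frac\mu2\|u\|^2\le F'(x,u)+\frac\varepsilon2\|y\|^2.$$
The workers output $x$. Replacing $p$ by $p/3$ completes the proof. ∎

**Proof of Corollary 2.** Let $f_j^\varepsilon$ be the Moreau envelope of $f_j$ with parameter $\varepsilon$. It is $1$-Lipschitz and $(1/\varepsilon)$-smooth, and $f_j-\varepsilon/2\le f_j^\varepsilon\le f_j$. Put
$$A=\frac X{\sqrt{s\varepsilon}},\qquad\ell_j(z)=\frac1sf_j^\varepsilon(\sqrt{s\varepsilon}\,z),\qquad\mu_0=\mu=\frac\varepsilon{2R^2}.$$
Then $\|\ell'(0)\|^2\le\varepsilon$ and $\sqrt{\lambda_k/\mu}=\sqrt2R\sqrt{\lambda_k(\Sigma)}/\varepsilon$. Apply Corollary 1 with accuracy $1/4$. Smoothing, regularization and optimization contribute errors of at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. ∎

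### B.8 Proof of Theorem 2

**(a)** Let the two workers hold $U,V\in\{0,1\}^{s-2}$, and put $a=\sqrt{\mu/(2s)}$. Their columns are $a(1,0,U)$ and $a(0,1,V)$, so $\lambda_1\le\mu$. Take $\ell_1(z)=\ell_2(z)=-\mu z/a$, and $\ell_j(z)=\frac12(z-\frac32a)_+^2$ for $j\ge3$.

If $U$ and $V$ have disjoint supports, the minimizer is $(1,1)$. Otherwise $\|\nabla F(1,1)\|\ge a^2/\sqrt2$. Since $F$ is $2\mu$-smooth, the minimizer is then at distance at least $1/(6s)$ from $(1,1)$.

We have $F(0)-F^*\le\mu$ and $\|\ell'(0)\|^2=4s\mu$. So the required accuracy places the output within $1/(30s)$ of the minimizer. Each worker can report whether its coordinate is within $1/(30s)$ of $1$, and these two bits decide set disjointness. That problem needs $\Omega(s)$ bits [23].

**(b)** Let $W$ be a $k\times k$ GOE matrix with off-diagonal variance $1/k$. With probability $1-o(1)$, we have $\|W\|\le2+k^{-2/3+\nu/2}$. We also use the local law [24, Theorem 2.3]. For deterministic $x\in[2+k^{-2/3+\nu/2},4]$, it gives with probability $1-o(1)$
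$$\Big|\big((x-W)^{-1}\big)_{11}-\frac2{x+\sqrt{x^2-4}}\Big|\le k^{\nu/8-1/2}(x-2)^{-1/4}.$$

Put
$$\eta=\max\{5\mu/\bar\lambda,\,k^{-2/3+\nu/2}\}\le\tfrac14,\qquad z=2+2\eta,\qquad\rho=k^{\nu/4-1/2}\eta^{1/4}\le\eta.$$
For $r\in\{1,1-\rho\}$, let $AA^\top=\frac\mu\eta((2+\eta)I-rW)$, padded with zeros. With probability $1-o(1)$, this matrix is positive semidefinite and has norm at most $\bar\lambda$. Take the loss $\frac12\|Ax-\mathbf e_1\|^2$, where $\mathbf e_1$ is the first basis vector.

At the minimizer, the first prediction equals $1-\eta\varphi(r)$, where $\varphi(r)=((z-rW)^{-1})_{11}$. One extra measurement gives $(A\hat x)_1$, and hence $\varphi(r)$ up to an error $\sqrt{2\varepsilon}/\eta\le k^{-1/2}$. By the local law,
$$\varphi(r)=\frac2{z+\sqrt{z^2-4r^2}}+O\big(k^{\nu/8-1/2}\eta^{-1/4}\big).$$
On $[1-\eta,1]$, the main term has derivative at least $c/\sqrt\eta$. Its two values therefore differ by at least $ck^{\nu/4-1/2}\eta^{-1/4}$, which dominates both errors. So the protocol identifies $r$ with probability $0.9-o(1)$.

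We finish with the usual rotation-invariance argument for Gaussian sketches (see [25]). After orthonormalization and removal of known terms, $m$ adaptive measurements are $m$ independent $\mathcal N(0,2r^2/k)$ variables. The Kullback–Leibler divergence between the two cases is at most $Cm\rho^2$. By Pinsker's inequality,
$$m\ge c/\rho^2=ck^{1-\nu/2}\eta^{-1/2}.$$
For large $k$, this exceeds the claimed bound by more than one. ∎

## C Horizontal partition

**Proof of Corollary 3.** The workers compute $X^\top b$ by sending $d$ numbers each. Put $\tilde f_j(u)=f_j(u)-(X^\top b)_ju$, and consider
$$F(x)=\sum_{j=1}^d\tilde f_j^*\big(-(X^\top x)_j\big)+\frac12\|x\|^2,\qquad x\in\mathbb R^s.$$
This is problem (1) with $d$ losses $\ell_j(z)=\tilde f_j^*(\sqrt\mu z)$, the matrix $A=-X^\top/\sqrt\mu$, and ridge coefficient $1$. The columns of $A$ are split among the workers.

Let $u(x)_j=(\tilde f_j^*)'(-(X^\top x)_j)$. Then $u(0)=u^0$ and $\nabla F(x)=x-Xu(x)$. At the minimizer of $F$ we have $x=Xu(x)$, which is the optimality condition showing that $u(x)=u^*$. The map $x\mapsto u(x)$ is $(\|X\|/\mu)$-Lipschitz, and $F(0)-F^*\le\frac12\|Xu^0\|^2$.

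Theorem 1 with accuracy $\varepsilon'$ therefore gives
$$\|u(\hat x)-u^*\|^2\le\varepsilon'\,\frac{\|X\|^4}{\mu^2}\,\|u^0\|^2.$$
Take $\varepsilon'=\varepsilon\min\{1,\mu^2/\|X\|^4\}$. Computing $u(\hat x)$ takes $d$ more numbers. ∎
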